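\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mtk}{\mathcal{K}}
\newcommand{\mtn}{\mathcal{N}}
\newcommand{\mte}{\mathcal{E}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}
\title{Jointly Convex Funnel Synthesis for L-Smooth and Incrementally Quadratic Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies finite-horizon synthesis of ellipsoidal funnels and linear feedback around a nominal trajectory. The invariance condition of Kim, Luo, and A\c{c}{\i}kme\c{s}e is only sufficient, and it is convex only after a decay rate and one multiplier per L-smooth channel have been fixed. We give a condition that is jointly convex, together with linear state and input constraints, and has none of these tuning parameters. It certifies every funnel that the earlier condition certifies under any tuning, constant or time-varying, even after the smoothness constants are doubled. When the only uncertainty is one L-smooth channel, one Lipschitz channel, or one additive disturbance, it is necessary and sufficient for invariance from every starting time against all signals obeying the uncertainty bound. With $n_s$ such sources, it is necessary after the uncertainty levels are divided by $n_s$, in any dimension and on any horizon. For these sources, with constant channel matrices and data that are Lipschitz in time, finitely many linear matrix inequalities guarantee the condition between nodes. Under strict feasibility, the resulting costs converge to the continuous-time optimum. Closed-form examples show that the gain over the earlier condition is unbounded.
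\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{funnel} is a time-varying set around a nominal trajectory that a feedback controller keeps invariant despite disturbances and nonlinearities. If it also respects the state and input constraints, then every state inside it can be steered safely to the terminal set. Funnels therefore serve as building blocks for motion planning \cite{majumdar} and robust model predictive control \cite{villanueva}. In both uses, one wants the largest funnel that the uncertainty model permits.

Kim, Luo, and A\c{c}{\i}kme\c{s}e \cite{kla} compute ellipsoidal funnels and feedback gains together. Their main theorem is a differential linear matrix inequality (DLMI) that implies invariance under bounded disturbances and incremental quadratic constraints ($\delta$QCs). In their experiments, it works best with L-smooth nonlinearities, whose linearization error grows quadratically.

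Three difficulties remain. First, the DLMI is bilinear in the funnel matrix and a decay rate, and each L-smooth channel adds another bilinear term. With $n_c$ such channels, $n_c+1$ constants must be chosen outside the convex program. Second, the condition has no converse, so infeasibility says nothing about the existence of a funnel. Third, the discretizations in \cite{kla} reduce constraint violations between nodes but do not exclude them.

This paper addresses these difficulties using two observations. The first is that the worst-case effect of an L-smooth channel on the boundary of an ellipsoid is jointly convex in the usual synthesis variables. Nonconvexity appears only when the quadratic growth bound is replaced by a local sector bound. We avoid this replacement and describe the worst case exactly by a one-parameter family of linear matrix inequalities (LMIs). The second is that an integrating factor absorbs an arbitrary time-varying decay rate. When this factor is a decision variable, both the DLMI and the state and input constraints are linear in all unknowns.

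\subsection{Related work}

Invariant ellipsoids for linear systems with bounded disturbances are classically described by an LMI with one scalar parameter, which is found by line search \cite{boyd,abedor,nazin}. Dinh, Dogadin, and Peregudin \cite{dinh} recently gave a globally certified search for discrete-time, time-invariant systems. Time-varying versions of the parameter are standard in ellipsoidal calculus \cite{kurzhanski}, and Villanueva et al.\ \cite{villanueva} optimize them within a nonconvex optimal control problem. Thus neither a time-varying rate nor exactness for a single disturbance is new. Our contribution on this point is joint convexity in the presence of constraints.

The closest convex formulation that we know is due to Gramlich, Scherer, H\"aring, and Ebenbauer \cite{gramlich}. In discrete time, they optimize affine policies, Lyapunov functions, and multipliers simultaneously by appending a constant to the state. They impose constraints through a sufficient peak-gain bound and report that they could not convexify its lossless counterpart \cite[Remark~2.2]{gramlich}. Our scaling is a related homogenization. We work in continuous time with centered funnels, and in this setting the constraints remain exact. Convexity in stagewise disturbance multipliers also appears in the minimax regulator of Mannini and Rawlings \cite{mannini}.

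Funnel synthesis for Lipschitz nonlinearities is developed in \cite{kim2023}, using multipliers of the type introduced in \cite{acikmese}. Copositivity conditions for enforcing a DLMI between nodes are proposed in \cite{copositive}. The output-feedback extension in \cite{chang} uses sequential convex programming with hand-tuned multipliers. Sum-of-squares methods \cite{majumdar,jaffar} exploit a specific polynomial model, whereas we use only bounds on the nonlinearity.

Exactness for one norm-bounded channel goes back to Petersen's lemma \cite{petersen}, which has also been applied to known quadratic-bilinear dynamics \cite{hemati}. Our treatment of L-smooth channels rests on a version of this lemma with unequal exponents. The boundary condition behind our converse is Nagumo's \cite{blanchini}, written in terms of normal vectors as in \cite{villanueva}.

\subsection{Statement of contributions}

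\noindent\textbf{1)} We describe the effect of an L-smooth channel exactly by a jointly convex family of LMIs (Lemma~\ref{lem:cones}). As in the L-smooth LMI of \cite{kla}, the argument of the channel may contain states and inputs but not the disturbance.

\noindent\textbf{2)} We derive a jointly convex invariance condition that contains the condition of \cite{kla} for all tunings at once, including its general $\delta$QCs (Theorem~\ref{thm:main}(a),(b)).

\noindent\textbf{3)} For uncertainty made of $n_s$ sources, each an L-smooth channel, a Lipschitz channel, or the additive disturbance, we prove a converse with factor $n_s$ (Theorem~\ref{thm:main}(c)). A semi-infinite convex variant has factor $2$ for any number of channels and is exact without the disturbance (Corollary~\ref{cor:pooled}). These converses concern centered ellipsoids, linear feedback, and invariance in the sense of Definition~\ref{def:inv}.

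\noindent\textbf{4)} For the same sources, with constant channel matrices and data that are Lipschitz in time, we give a finite program whose feasible points are valid between nodes. Under strict feasibility, its value converges to the continuous-time optimum (Theorem~\ref{thm:discrete}).

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\He M=M+M^\top$, and $\star$ for a block determined by symmetry. PD and PSD stand for positive definite and positive semidefinite. A cone is a set closed under multiplication by positive scalars. Time arguments are often suppressed, and relations between measurable functions hold almost everywhere on $[t_0,t_f]$.

\section{Nonlinear Systems and Invariant Funnels}

\subsection{Incremental dynamics}

Let $\eta\in\mathbb{R}^{n_x}$ and $\xi\in\mathbb{R}^{n_u}$ be the deviations of the state and input from the nominal trajectory. We consider
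\begin{subequations}\label{eq:sys}
\begin{align}
\dot\eta&=A\eta+B\xi+Fw+E_0p_0+\textstyle\sum_{i=1}^{n_c}E_ip_i,\\
q_0&=C_0\eta+D_0\xi+Gw+\Lambda p_0,\\
q_i&=C_i\eta+D_i\xi,\qquad i=1,\dots,n_c,
\end{align}
\end{subequations}
where all matrices are bounded measurable functions of time. The disturbance has at least one component and is normalized so that $\norm{w}\le1$. An undisturbed system has $F=0$ and $G=0$.

The pair $(q_0,p_0)$ is called the \emph{general block} and may be absent. It satisfies
\begin{equation}\label{eq:qc}
p_0^\top N_2^{-1}p_0\le q_0^\top N_1^{-1}q_0\quad\forall\, N=(N_1,N_2)\in\mtn(t),
\end{equation}
where $\mtn(t)$ is a convex cone of pairs of PD matrices. This covers the block-diagonalizable $\delta$QCs of \cite{kla}. In the notation of that paper, put $q_0=T_{11}\delta q+T_{12}\delta p$ and $p_0=T_{21}\delta q+T_{22}\delta p$, and eliminate $\delta p$ using the invertibility of $T_{22}$.

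Each \emph{channel} $i\ge1$ has $E_i(t)\ne0$ and is of one of two types:
\begin{subequations}\label{eq:bounds}
\begin{align}
\text{Lipschitz:}\quad&\norm{p_i}\le\gamma_i\norm{q_i},\\
\text{L-smooth:}\quad&\norm{p_i}\le\tfrac12\beta_i\norm{q_i}^2.\label{eq:smooth}
\end{align}
\end{subequations}
Here $\gamma_i$ and $\beta_i$ are positive, bounded, and measurable. The constant $\beta_i$ has the same meaning as in \cite{kla}. Indeed, if $\phi$ has a $\beta_i$-Lipschitz Jacobian, its linearization error at $\bar q$ equals $\int_0^1(\phi'(\bar q+\theta q_i)-\phi'(\bar q))q_i\,\mathrm{d}\theta$, which obeys \eqref{eq:smooth}. A Lipschitz nonlinearity whose argument contains $w$ can be placed in the general block.

\subsection{Funnels and invariance}

A \emph{funnel} is a pair $(Q,K)$ in which $Q$ is Lipschitz in time with PD values and $K$ is bounded and measurable. It defines the feedback $\xi=K\eta$ and the sets
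\[
\mte(t)=\{\eta\mid\eta^\top Q(t)^{-1}\eta\le1\}.
\]
For a given funnel, we abbreviate
\begin{equation}\label{eq:W}
W=\dot Q-\He((A+BK)Q),\quad \bar L_i=(C_i+D_iK)Q.
\end{equation}

\begin{defn}\label{def:inv}
A funnel is \emph{invariant} if the following holds on every interval $[\tau,\tau']\subseteq[t_0,t_f]$. Whenever an absolutely continuous $\eta$ solves \eqref{eq:sys} with $\xi=K\eta$ and measurable signals satisfying $\norm{w}\le1$, \eqref{eq:qc}, and \eqref{eq:bounds}, the inclusion $\eta(\tau)\in\mte(\tau)$ implies $\eta(\tau')\in\mte(\tau')$.
\end{defn}

Taking $\tau=t_0$ gives invariance in the sense of \cite{kla}, for every plant obeying the bounds. Allowing all $\tau$ expresses that every state in the funnel is safe, however it was reached.

\subsection{The condition of Kim, Luo, and A\c{c}{\i}kme\c{s}e}

Define the linear map
\[
H(S,b,\mu,L,N)=
\begin{bmatrix}
S&\star&\star&\star\\
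N_2E_0^\top&-N_2&\star&\star\\
bF^\top&0&-\mu I&\star\\
L&\Lambda N_2&bG&-N_1
\end{bmatrix}.
\]
If the general block is absent, the second and fourth block rows and columns are deleted. After Schur complements in the channels $i\ge1$, the DLMI of \cite{kla} reads\footnote{In the disturbance entries of the DLMI in \cite{kla}, we read $D$ as $G$, as the dimensions require.}
\begin{subequations}\label{eq:old}
\begin{gather}
H\Big(\alpha Q-W+\textstyle\sum_i\bar R_i,\,1,\,\lambda_w,\,\bar L_0,\,\bar N\Big)\preceq0,\label{eq:oldH}\\
\bar R_i=\lambda_i\nu_iE_iE_i^\top+\lambda_i^{-1}\bar L_i^\top\bar L_i,
\end{gather}
with $0\le\lambda_w\le\alpha$, $\bar N\in\mtn(t)$, and $\lambda_i>0$. A Lipschitz channel has $\nu_i=\gamma_i^2$, and an L-smooth channel has
\begin{equation}\label{eq:olds}
\nu_i=s_i\beta_i^2,\qquad\bar L_i^\top\bar L_i\preceq s_iQ.
\end{equation}
\end{subequations}
Because of the products $\alpha Q$ and $\lambda_is_i$, the rate $\alpha$ and the L-smooth multipliers $\lambda_i$ are fixed constants in \cite{kla}. Unless stated otherwise, we let all scalars in \eqref{eq:old} be measurable functions of time, with $\alpha$ bounded.

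\section{Jointly Convex Funnel Synthesis Problem}

\subsection{Exact characterization of the channels}

For $X\succ0$, $b>0$, and $z\ne0$, let
\[
\psi_i(z;X,b,L)=
\begin{cases}
2\gamma_i\norm{E_i^\top z}\,\norm{Lz},&\text{Lipschitz},\\[1mm]
\dfrac{\beta_i\norm{E_i^\top z}\,\norm{Lz}^2}{\sqrt{b\,z^\top Xz}},&\text{L-smooth}.
\end{cases}
\]
At a boundary point $\eta=Qz$ of $\mte(t)$, the number $\psi_i(z;Q,1,\bar L_i)$ is the largest contribution of channel $i$ to the derivative of $\eta^\top Q^{-1}\eta$. Let $\mtk_i(t)$ be the set of tuples $(X,b,L,R)$, with $X\succ0$, $b>0$, and $R$ symmetric, such that
\[
\psi_i(z;X,b,L)\le z^\top Rz\quad\forall z\ne0.
\]

\begin{lem}\label{lem:convex}
For each $z\neq0$, the function $\psi_i$ is jointly convex and positively homogeneous of degree one in $(X,b,L)$. Hence $\mtk_i(t)$ is a convex cone.
\end{lem}
\begin{proof}
Homogeneity and the Lipschitz case are immediate. The function $\norm{Lz}^2/y$ is jointly convex in $(L,y)$ and nonincreasing in $y>0$. Substituting the concave function $y=\sqrt{b\,z^\top Xz}$ preserves convexity.
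\end{proof}

The next lemma removes the quantifier over $z$. Its case $k=1$ is the nonstrict form of Petersen's lemma.

\begin{lem}\label{lem:petersen}
Let $P$ be symmetric, let $S,U$ be nonzero and PSD, and let $k\ge1$. There is $g>0$ with $P\succeq g^{-1}S+g^kU$ if and only if
\begin{equation}\label{eq:pet}
z^\top Pz\ge\inf_{g>0}z^\top(g^{-1}S+g^kU)z\quad\forall z.
\end{equation}
\end{lem}
\begin{proof}
The existence of $g$ clearly implies \eqref{eq:pet}. Conversely, put $M(g)=g^{-1}S+g^kU-P$ and $f(g)=\lambda_{\max}(M(g))$. The function $f$ tends to infinity at both ends of $(0,\infty)$, so it has a minimizer $g_*$. By Danskin's formula, its right and left derivatives at $g_*$ are the maximum and minimum of $z^\top M'(g_*)z$ over unit vectors in the top eigenspace of $M(g_*)$. The maximum is therefore nonnegative and the minimum nonpositive. Hence this quadratic form vanishes at some unit vector $z$ of that eigenspace. The convex function $g\mapsto z^\top M(g)z$ is then stationary at $g_*$, and \eqref{eq:pet} gives
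\[
f(g_*)=z^\top M(g_*)z=\inf_{g>0}z^\top M(g)z\le0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:cones}
Let $X\succ0$ and $b>0$, and drop the index $i$.

(a) For a Lipschitz channel, $(X,b,L,R)\in\mtk$ if and only if there is a scalar $\lambda$ with
\begin{equation}\label{eq:lipLMI}
\begin{bmatrix}R-\lambda\gamma^2EE^\top&\star\\L&\lambda I\end{bmatrix}\succeq0.
\end{equation}

(b) For an L-smooth channel, $(X,b,L,R)\in\mtk$ if and only if for every $r>0$ there is a scalar $g$ with
\begin{equation}\label{eq:Pi}
\Pi(r,g)=\begin{bmatrix}
R+r^2X&\star&\star\\
gE^\top&bI&\star\\
rL&0&(rg/\beta)I
\end{bmatrix}\succeq0.
\end{equation}
\end{lem}
\begin{proof}
If $L=0$, each condition is equivalent to $R\succeq0$, with $\lambda=g=0$ as witnesses. Suppose $L\ne0$, so that the LMIs force $\lambda>0$ and $g>0$. Part (a) follows from a Schur complement and Lemma~\ref{lem:petersen} with $k=1$.

For (b), the Schur complement of \eqref{eq:Pi} is
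\begin{equation}\label{eq:schur}
R+r^2X\succeq\frac{\beta r}{g}L^\top L+\frac{g^2}{b}EE^\top.
\end{equation}
The arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\inf_{y>0}\,(a/y+cy^2)=3(a^2c/4)^{1/3},\qquad a,c\ge0.
\end{equation}
For $z\ne0$, write $\rho=z^\top Rz$, $x=z^\top Xz$, $\ell=\norm{Lz}$, and $u=\norm{E^\top z}$. By \eqref{eq:amgm} and Lemma~\ref{lem:petersen} with $k=2$, inequality \eqref{eq:schur} has a solution $g>0$ if and only if
\[
\rho\,r^{-2/3}+x\,r^{4/3}\ge3\Big(\frac{\beta^2\ell^4u^2}{4b}\Big)^{1/3}\quad\forall z\ne0.
\]
Requiring this for all $r>0$ forces $\rho\ge0$. For $\rho\ge0$, the infimum of the left side over $r$ is $3(\rho^2x/4)^{1/3}$, again by \eqref{eq:amgm}. The requirement is thus equivalent to $\rho\ge\beta u\ell^2/\sqrt{bx}$ for all $z\ne0$.
\end{proof}

The scalar $r$ indexes the constraints and is not tuned. For each $r$, the matrix \eqref{eq:Pi} is linear in $(X,b,L,R,g)$.

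\subsection{A necessary boundary condition}

\begin{lem}\label{lem:nagumo}
Suppose that the general block is absent and that $(Q,K)$ is invariant. Then, for almost every $t$ and all $z\ne0$,
\begin{equation}\label{eq:nagumo}
z^\top Wz\ge2\norm{F^\top z}\sqrt{z^\top Qz}+\textstyle\sum_i\psi_i(z;Q,1,\bar L_i).
\end{equation}
\end{lem}
\begin{proof}
Let $t<t_f$ be a point of differentiability of $Q$ and a Lebesgue point of $K$ and of all the data. Almost every $t$ qualifies. Both sides of \eqref{eq:nagumo} have degree two in $z$, so assume $z^\top Q(t)z=1$. Choose constant unit vectors $w$ and $v_i$ with $z^\top F(t)w=\norm{F(t)^\top z}$ and $z^\top E_i(t)v_i=\norm{E_i(t)^\top z}$. According to the type of the channel, set
\[
p_i=\gamma_i\norm{q_i}v_i\quad\text{or}\quad p_i=\tfrac12\beta_i\norm{q_i}^2v_i.
\]
The closed-loop vector field is a locally Lipschitz function of $\eta$, $K$, and the data. It therefore has a local solution from $\eta(t)=Q(t)z$. Because $t$ is a Lebesgue point, the right derivative of this solution at $t$ equals the vector field there.

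Along the solution, $V=\eta^\top Q^{-1}\eta$ equals one at $t$ and is at most one afterwards. Its right derivative at $t$ is thus nonpositive. This derivative is
\[
-z^\top Wz+2\norm{F^\top z}+\textstyle\sum_i\psi_i(z;Q,1,\bar L_i).\qedhere
\]
\end{proof}

The map $q\mapsto\frac12\beta_i\norm{q}^2v_i$ used above has a $\beta_i$-Lipschitz Jacobian. The worst case in \eqref{eq:smooth} is therefore realized by an actual L-smooth function.

\subsection{Invariance by a jointly convex DLMI}

\begin{defn}\label{def:cert}
A \emph{certificate} consists of Lipschitz functions $X\succ0$ and $b>0$ on $[t_0,t_f]$ and bounded measurable functions $Y,R_1,\dots,R_{n_c}$ with the following property. Writing $L_i=C_iX+D_iY$, for almost every $t$ there is $N\in\mtn(t)$ such that
\begin{subequations}\label{eq:new}
\begin{gather}
H\Big(\He(AX+BY)-\dot X+\textstyle\sum_iR_i,\,b,\,-\dot b,\,L_0,\,N\Big)\preceq0,\label{eq:newH}\\
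(X,b,L_i,R_i)\in\mtk_i(t),\quad i=1,\dots,n_c.\label{eq:newK}
\end{gather}
\end{subequations}
It \emph{certifies} the funnel $Q=X/b$, $K=YX^{-1}$.
\end{defn}

We can now state the main result.

\begin{thm}\label{thm:main}
Consider the system \eqref{eq:sys}--\eqref{eq:bounds}.

(a) The certificates form a convex cone, and every certified funnel is invariant.

(b) Every funnel that satisfies \eqref{eq:old}, with constant or time-varying scalars, is certified. It remains certified when every $\beta_i$ in \eqref{eq:newK} is replaced by $2\beta_i$.

(c) Suppose that the general block is absent. Let $n_s=n_c$ if $F\equiv0$ and $n_s=n_c+1$ otherwise, and assume $n_s\ge1$. Then every invariant funnel is certified for the system in which $F$, $\gamma_i$, and $\beta_i$ are divided by $n_s$. In particular, if $n_s=1$, a funnel is invariant if and only if it is certified.
\end{thm}

\begin{proof}
(a) The map $H$ is linear, and $\mtn(t)$ and $\mtk_i(t)$ are convex cones. This proves the first claim.

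Take a solution as in Definition~\ref{def:inv}, and put $z=Q^{-1}\eta$, $V=\eta^\top Q^{-1}\eta$, and $R=\sum_iR_i$. Then
\[
Xz=b\eta,\qquad Yz=b\xi,\qquad z^\top Xz=bV,
\]
and $L_iz=bq_i$ for $i\ge1$. Since $b\dot Q=\dot X-\dot bQ$,
\begin{equation}\label{eq:Vdot}
b\dot V=2bz^\top\dot\eta-z^\top\dot Xz+\dot bV.
\end{equation}
Evaluate the quadratic form \eqref{eq:newH} at $(z,\,bN_2^{-1}p_0,\,w,\,bN_1^{-1}q_0)$. Using $L_0z+b\Lambda p_0+bGw=bq_0$, we obtain
\begin{multline*}
2bz^\top(A\eta+B\xi+Fw+E_0p_0)-z^\top\dot Xz+z^\top Rz\\
+\dot b\norm{w}^2+b^2\big(q_0^\top N_1^{-1}q_0-p_0^\top N_2^{-1}p_0\big)\le0.
\end{multline*}
The last term on the left is nonnegative by \eqref{eq:qc}. With \eqref{eq:Vdot}, this gives
\[
b\dot V\le\dot b\,(V-\norm{w}^2)+\textstyle\sum_{i\ge1}2bz^\top E_ip_i-z^\top Rz.
\]

Consider a time at which $V>1$. The disturbance block of \eqref{eq:newH} gives $\dot b\le0$, so the first term on the right is nonpositive. Write $\psi_i=\psi_i(z;X,b,L_i)$. A Lipschitz channel has $2bz^\top E_ip_i\le\psi_i\le\sqrt V\psi_i$. An L-smooth channel has
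\[
2bz^\top E_ip_i\le\beta_i\norm{E_i^\top z}\,\norm{L_iz}^2/b=\sqrt V\psi_i.
\]
Since $\sum_i\psi_i\le z^\top Rz$, it follows that
\[
b\dot V\le(\sqrt V-1)\,z^\top Rz.
\]
The functions $z$, $R$, and $1/b$ are bounded on $[\tau,\tau']$. Hence $\dot V\le c(V-1)$ almost everywhere on $\{V>1\}$, for some constant $c$. If $V(\tau)\le1<V(\tau')$, Gr\"onwall's inequality, applied from the last time at which $V=1$, gives a contradiction.

(b) Introduce the integrating factor and the scaled variables
\begin{equation}\label{eq:scale}
b(t)=\exp\Big(-\int_{t_0}^t\alpha\Big),\quad X=bQ,\quad Y=bKQ.
\end{equation}
They satisfy $-\dot b=b\alpha$, $L_i=b\bar L_i$, and
\begin{equation}\label{eq:ident}
\He(AX+BY)-\dot X=b(\alpha Q-W).
\end{equation}
Set $R_i=b\bar R_i$ and $N=b\bar N$. The $R_i$ are bounded because \eqref{eq:oldH} gives $0\preceq\bar R_i\preceq W$. Multiply \eqref{eq:oldH} by $b$ and increase its third argument from $b\lambda_w$ to $b\alpha$. This yields \eqref{eq:newH}.

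Next, $z^\top\bar R_iz\ge2\sqrt{\nu_i}\,\norm{E_i^\top z}\,\norm{\bar L_iz}$. For a Lipschitz channel, the right side equals $\psi_i(z;Q,1,\bar L_i)$. For an L-smooth channel, \eqref{eq:olds} gives $\sqrt{s_i}\ge\norm{\bar L_iz}/\sqrt{z^\top Qz}$, so the right side is at least $2\psi_i(z;Q,1,\bar L_i)$. Homogeneity now gives \eqref{eq:newK}, even with $2\beta_i$.

(c) Every term on the right of \eqref{eq:nagumo} is nonnegative. Therefore $W\succeq0$, and $(Q,1,\bar L_i,W/n_s)$ belongs to the cone $\mtk_i(t)$ of the scaled system for each $i$. If $F\equiv0$, then $b\equiv1$, $X=Q$, $Y=KQ$, and $R_i=W/n_s$ form a certificate.

Otherwise, consider the following inequality in $\alpha\ge0$:
\begin{equation}\label{eq:alpha}
\begin{bmatrix}\alpha Q-W/n_s&\star\\F^\top/n_s&-\alpha I\end{bmatrix}\preceq0.
\end{equation}
Where $F(t)=0$, it holds with $\alpha=0$. Where $F(t)\ne0$, it has a solution by \eqref{eq:nagumo} and Lemma~\ref{lem:petersen}, applied with $k=1$, $P=W/n_s$, $S=FF^\top/n_s^2$, and $U=Q$.

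Every solution satisfies $\alpha Q\preceq W/n_s$, so the solution sets are compact and essentially uniformly bounded. Let $\alpha(t)$ be the largest solution. Since \eqref{eq:alpha} is a closed condition, this maximum is an upper semicontinuous function of $(Q,W,F)$ on the set where a solution exists. Thus $\alpha$ is bounded and measurable.

Define $b,X,Y$ by \eqref{eq:scale} and put $R_i=bW/n_s$. By \eqref{eq:ident} and $n_s=n_c+1$, the matrix in \eqref{eq:newH} for the scaled system is $b$ times the matrix in \eqref{eq:alpha}. Condition \eqref{eq:newK} follows by homogeneity.
\end{proof}

The factor $n_s$ comes from giving each channel its own matrix $R_i$. It can be reduced by keeping the quantifier over $z$. Define a \emph{pooled certificate} by replacing $\sum_iR_i$ in \eqref{eq:newH} with a single matrix $R$, and replacing \eqref{eq:newK} with
\begin{equation}\label{eq:pooled}
\textstyle\sum_i\psi_i(z;X,b,L_i)\le z^\top Rz\quad\forall z\ne0.
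\end{equation}

\begin{corr}\label{cor:pooled}
Pooled certificates form a convex cone and imply invariance. Suppose that the general block is absent, with $n_c$ arbitrary. Then every invariant funnel has a pooled certificate for the system in which $F$, $\gamma_i$, and $\beta_i$ are halved. If $F\equiv0$, no halving is needed, and the set of pairs $(Q,KQ)$ with $(Q,K)$ invariant is convex.
\end{corr}
\begin{proof}
Convexity follows from Lemma~\ref{lem:convex}. The proof of invariance in Theorem~\ref{thm:main}(a) used \eqref{eq:newK} only through \eqref{eq:pooled}. For the converse, choose $\alpha$ from \eqref{eq:alpha} with $2$ in place of $n_s$, use \eqref{eq:scale}, and take $R=bW/2$. Then \eqref{eq:nagumo} gives \eqref{eq:pooled} for the halved system. If $F\equiv0$, take $b\equiv1$ and $R=W$ instead. In that case, the invariant pairs are the projection onto $(X,Y)$ of the convex set of pooled certificates with $b\equiv1$.
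\end{proof}

\begin{rem}\label{rem:lower}
The factor in Theorem~\ref{thm:main}(c) cannot be replaced by one smaller than $\sqrt{n_c}$. Let $e_0,\dots,e_{n_c}$ be the standard basis of $\mathbb{R}^{n_c+1}$. Take $A=-\frac12\sqrt{n_c}\,e_0e_0^\top$, $B=0$, $F=0$, and L-smooth channels with $E_i=e_i$, $q_i=e_0^\top\eta$, and $\beta_i=1$. For $Q\equiv I$,
\[
\textstyle\sum_i\psi_i=z_0^2\sum_{i\ge1}|z_i|/\norm{z}\le\sqrt{n_c}\,z_0^2=z^\top Wz,
\]
so this funnel is invariant by Corollary~\ref{cor:pooled}. Suppose that it is certified with all $\beta_i$ equal to $\sigma$. Then $X=bI$, $\dot b\le0$, and $\sum_iR_i\preceq b\sqrt{n_c}\,e_0e_0^\top$. Each $R_i$ is PSD, so $R_i=b\rho_ie_0e_0^\top$ for a scalar $\rho_i$. Letting $z\to e_i$ with $z_0\ne0$ in the definition of $\mtk_i$ gives $\rho_i\ge\sigma$. Hence $\sigma\le1/\sqrt{n_c}$.
\end{rem}

\subsection{Funnel constraints and the synthesis problem}

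As in \cite{kla}, the state and input constraints are half-spaces that contain the nominal trajectory. We write them as $(a_j^x)^\top\eta+(a_j^u)^\top\xi\le d_j$, with $d_j\ge0$ and time-varying coefficients. The maximum of the left side over $\mte(t)$ is $\norm{Q^{1/2}(a_j^x+K^\top a_j^u)}$. By a Schur complement, the funnel satisfies constraint $j$ if and only if
\begin{equation}\label{eq:constr}
\begin{bmatrix}d_j^2\,b&\star\\Xa_j^x+Y^\top a_j^u&X\end{bmatrix}\succeq0.
\end{equation}
This inequality is linear in $(X,b,Y)$. Let $J$ be a real-valued convex cost on PD matrices, such as $-\tr Q$, $-\log\det Q$, or $\tr Q^{-1}$, and let $Q_f\succ0$.

\begin{problem}\label{prob:ct}
Continuous-time convex synthesis.
\begin{align*}
\operatorname{minimize}\quad&J(X(t_0))\\
\operatorname{subject~to}\quad&(X,b,Y,R_1,\dots,R_{n_c})\text{ is a certificate},\\
&\eqref{eq:constr}\text{ for all }j\text{ and almost all }t,\\
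&b(t_0)=1,\quad X(t_f)\preceq b(t_f)Q_f.
\end{align*}
\end{problem}

The normalization $b(t_0)=1$ loses nothing and gives $X(t_0)=Q(t_0)$. By Theorem~\ref{thm:main}, the problem is convex, and its value is at most the infimum of the values of the problem in \cite{kla} over all tunings. If the general block is absent and $n_s=1$, its value is the infimum of $J(Q(t_0))$ over all invariant funnels that satisfy the constraints and $Q(t_f)\preceq Q_f$.

\begin{rem}
The decay rate is recovered as $\alpha=-\dot b/b$. Convexity relies on the funnel being free to vary in time, since the requirement that $X/b$ be constant is not convex. The result therefore does not remove the line search for time-invariant ellipsoids.
\end{rem}

\section{Solution Method}

\subsection{Finite LMIs for L-smooth channels}

Choose breakpoints $0<r_1<\dots<r_m$, which divide $(0,\infty)$ into $m+1$ cells. We restrict $g$ in \eqref{eq:Pi} to be affine in $r$ on each cell, without requiring continuity. Then $\Pi(r,g(r))$ is quadratic in $r$ on each cell.

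On a bounded cell with endpoints $r'$ and $r''$, substitute $r=(r'+r''y)/(1+y)$ and multiply by $(1+y)^2$. On the unbounded cell with left endpoint $r'$, substitute $r=r'+y$. In both cases, the requirement becomes
\[
P(y)=P_0+yP_1+y^2P_2\succeq0\quad\forall y\ge0,
\]
with coefficients that are linear in the unknowns. It is known that this holds if and only if some matrix $\Gamma$ satisfies
\begin{equation}\label{eq:gram}
\begin{bmatrix}P_0&\Gamma\\\Gamma^\top&P_2\end{bmatrix}\succeq0,\qquad P_1\succeq\He\Gamma.
\end{equation}
Sufficiency follows by multiplying the first LMI by $[\,I\ \ yI\,]$ and its transpose. For necessity, recall that a real symmetric matrix polynomial in one variable that is PSD on $\mathbb{R}$ equals $S(x)^\top S(x)$ for a real matrix polynomial $S$ \cite{clr}. Apply this to $P(x^2)$, for which $S(x)=S_0+xS_1+x^2S_2$, and take $\Gamma=S_0^\top S_2$.

Each choice of breakpoints thus gives finitely many LMIs that imply membership in $\mtk_i$.

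\begin{rem}
A single cell already preserves Theorem~\ref{thm:main}(b). Indeed, \eqref{eq:olds} with $s>0$ gives
\begin{align*}
\bar R+r^2Q&\succeq\lambda s\beta^2EE^\top+(1/\lambda+r^2/s)\bar L^\top\bar L\\
&\succeq g^2EE^\top+(2\beta r/g)\bar L^\top\bar L
\end{align*}
for the constant $g=\beta\sqrt{\lambda s}$. This is \eqref{eq:schur} for $(Q,1,\bar L,\bar R)$ with $2\beta$, and \eqref{eq:Pi} is preserved when the tuple and $g$ are multiplied by $b$. If $s=0$, then $\bar L=0$ and $g=0$ works.
\end{rem}

Finer cells recover the whole cone. For $\epsilon\in(0,\frac12]$, let $r_j^2=\epsilon(1+\epsilon)^{j-1}$, and let $m$ be the first index with $r_m\ge1/\epsilon$. Then $m=O(\epsilon^{-1}\log\epsilon^{-1})$. Denote the resulting convex cone by $\mtk_i^\epsilon\subseteq\mtk_i$. For a Lipschitz channel, put $\mtk_i^\epsilon=\mtk_i$, described by \eqref{eq:lipLMI}. Membership in all these cones is preserved when $R$ increases.

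\begin{lem}\label{lem:grid}
If $(X,b,L,R)\in\mtk_i$ and $\epsilon R\preceq X$, then $(X,b,L,R')\in\mtk_i^\epsilon$ for $R'=(1+\epsilon)R+\epsilon X$.
\end{lem}
\begin{proof}
Since $R\succeq0$, only an L-smooth channel with $L\ne0$ needs an argument. Put $S=\beta L^\top L$ and $U=EE^\top/b$. Writing $g=\omega r$ in \eqref{eq:schur}, we find for each $r>0$ a number $\omega(r)>0$ with
\begin{equation}\label{eq:omega}
R+r^2X\succeq S/\omega(r)+r^2\omega(r)^2U.
\end{equation}
It suffices to find one slope $\omega$ per cell such that $R'+r^2X\succeq S/\omega+r^2\omega^2U$ throughout that cell.

On $(0,r_1]$, take $\omega=\omega(r_1)$ and use $R'\succeq R+r_1^2X$. On $[r_j,r_{j+1}]$, take $\omega=\omega(r_j)$ and multiply \eqref{eq:omega} at $r_j$ by $r^2/r_j^2\in[1,1+\epsilon]$.

On $[r_m,\infty)$, let $r_*=r_m/\sqrt{1+\epsilon}$ and $\omega=\omega(r_*)/(1+\epsilon)$. Multiplying \eqref{eq:omega} at $r_*$ by $1+\epsilon$ gives
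\[
(1+\epsilon)R+r_m^2X\succeq S/\omega+(1+\epsilon)^2r_m^2\omega^2U.
\]
This implies the required inequality at $r=r_m$. Moreover, $R\preceq X/\epsilon\preceq\epsilon r_m^2X$, so the left side is at most $(1+\epsilon)^2r_m^2X$. Hence $\omega^2U\preceq X$, and adding $(r^2-r_m^2)(X-\omega^2U)\succeq0$ covers every $r\ge r_m$.
\end{proof}

\subsection{Discrete funnel synthesis problem}\label{sec:disc}

In the rest of this section, we assume that the general block is absent, that $E_i,C_i,D_i$ are constant, and that $A,B,F,\gamma_i,\beta_i,a_j^x,a_j^u,d_j$ are Lipschitz in time.

Collect the unknowns in the vector
\[
v=(\dot X,\dot b,X,b,Y,R_1,\dots,R_{n_c}).
\]
Let $\Phi(t,v)$ be block diagonal, with the following blocks: the negative of the matrix in \eqref{eq:newH}, the matrices in \eqref{eq:constr}, $X$, and $b$. It is linear in $v$, and the Lipschitz constants of the data provide $\kappa>0$ such that
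\begin{equation}\label{eq:kappa}
\norm{\Phi(t,v)-\Phi(t',v)}\le\kappa\,|t-t'|\,\norm{v}.
\end{equation}

Take nodes $t_k=t_0+kh$, where $h=(t_f-t_0)/n_t$. Let $X$ and $b$ be continuous and piecewise affine, with node values $X_k$ and $b_k$. Let $Y$ and $R_i$ take constant values $Y_k$ and $R_{ik}$ on $[t_k,t_{k+1})$. Then $v$ is affine on this subinterval, with endpoint values $v_k^-$ and $v_k^+$. Let $\mtk_{ik}$ and $\mtk_{ik}^\epsilon$ be the cones formed with the maximum of $\gamma_i$ or $\beta_i$ over $[t_k,t_{k+1}]$.

\begin{problem}\label{prob:dt}
Discrete convex synthesis.
\begin{subequations}
\begin{align}
\operatorname{minimize}\quad&J(X_0)\\
\operatorname{subject~to}\quad&\Phi(t_k,v_k^\pm)\succeq\kappa h\norm{v_k^\pm}I,\label{eq:margin}\\
&(X,b,L_i,R_i)\big|_{v=v_k^\pm}\in\mtk_{ik}^\epsilon,\label{eq:disccone}\\
&b_0=1,\quad X_{n_t}\preceq b_{n_t}Q_f,
\end{align}
\end{subequations}
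for both signs, all channels $i$, and $k=0,\dots,n_t-1$.
\end{problem}

All constraints are representable by finitely many LMIs. The strict inequalities $X_k\succ0$ and $b_k>0$ need not be imposed. Indeed, $b_k>0$ implies $v_k^\pm\ne0$, so they follow from $b_0=1$ and \eqref{eq:margin} by induction.

\subsection{Continuous-time constraint satisfaction and convergence}

\begin{thm}\label{thm:discrete}
Let the assumptions of Section~\ref{sec:disc} hold.

(a) Every feasible point of Problem~\ref{prob:dt} interpolates to a feasible point of Problem~\ref{prob:ct} with the same cost.

(b) Suppose that Problem~\ref{prob:ct} has a feasible point $v^\circ$ with $\Phi(t,v^\circ(t))\succeq\delta I$ almost everywhere, for some $\delta>0$. For every feasible point $v^*$ of Problem~\ref{prob:ct}, there is a constant $c$ such that, for all sufficiently small $h$ and $\epsilon$, Problem~\ref{prob:dt} has a feasible point of cost at most $J(X^*(t_0))+c(h+\epsilon)$. In particular, its value converges to that of Problem~\ref{prob:ct} as $h,\epsilon\to0$.
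\end{thm}
\begin{proof}
(a) On subinterval $k$, the vector $v(t)$ is a convex combination of $v_k^-$ and $v_k^+$. By \eqref{eq:margin} and convexity of the norm, $\Phi(t_k,v(t))\succeq\kappa h\norm{v(t)}I$. Then \eqref{eq:kappa} gives $\Phi(t,v(t))\succeq0$. By \eqref{eq:disccone} and convexity, the tuple of channel $i$ lies in $\mtk_{ik}\subseteq\mtk_i(t)$.

(b) For $\theta\in[0,1]$, the point $v=(1-\theta)v^*+\theta v^\circ$ is feasible for Problem~\ref{prob:ct}, and $\Phi(t,v(t))\succeq\theta\delta I$. It is bounded, and its components $X$ and $b$ are bounded away from singularity, uniformly in $\theta$. All constants below are therefore independent of $\theta$, $h$, $\epsilon$, and $k$.

Let $\hat v_k$ be the mean of $v$ over subinterval $k$, and mark its components with hats. Set $X_k=X(t_k)$, $b_k=b(t_k)$, and $Y_k=\hat Y_k$. The derivative components of $v_k^\pm$ then equal those of $\hat v_k$, and the components $X$ and $b$ differ from their means by $O(h)$.

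Fix a unit vector $z$. Replacing $\gamma_i(t)$ or $\beta_i(t)$ by its maximum over the subinterval changes $\psi_i$ by $O(h)$. With this constant, Lemma~\ref{lem:convex} and Jensen's inequality give
\[
\psi_i(z;\hat X_k,\hat b_k,C_i\hat X_k+D_i\hat Y_k)\le z^\top\hat R_{ik}z+O(h).
\]
On the compact range of arguments involved, $\psi_i$ is Lipschitz in $(X,b,L)$, uniformly in $z$. Hence there is $c_1>0$ such that both endpoint triples $(X,b,L_i)$, completed by $\hat R_{ik}+c_1hI$, lie in $\mtk_{ik}$. For small $\epsilon$, Lemma~\ref{lem:grid} applies to both tuples. Thus \eqref{eq:disccone} holds with
\[
R_{ik}=(1+\epsilon)(\hat R_{ik}+c_1hI)+\epsilon(X_k+X_{k+1}).
\]

We now have $\norm{v_k^\pm-\hat v_k}=O(h+\epsilon)$. Averaging and \eqref{eq:kappa} give $\Phi(t_k,\hat v_k)\succeq(\theta\delta-O(h))I$. Consequently, \eqref{eq:margin} holds for $\theta=c_2(h+\epsilon)$ with a sufficiently large constant $c_2$, and $\theta\le1$ when $h$ and $\epsilon$ are small. The boundary conditions are inherited from $v$. Finally, convexity of $J$ gives
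\[
J(X_0)\le J(X^*(t_0))+\theta\big(J(X^\circ(t_0))-J(X^*(t_0))\big).
\]
Convergence of the values follows from this bound and (a).
\end{proof}

\section{Analytical Examples}

The following examples isolate the two sources of improvement. All are time-invariant, with $t_0=0$, no control input, and no general block.

\subsection{Comparison with a constant decay rate}

Consider $\dot\eta=\eta+\sigma w$ on $[0,T]$, with $\sigma>0$, $T>1$, and $Q_f=4e^{2T}$. For constant $\alpha>0$, condition \eqref{eq:old} implies $\dot Q\ge(2+\alpha)Q+\sigma^2/\alpha$. Keeping only the forcing on $[0,1]$ and using $e^y\ge ey$, we obtain
\[
Q(T)\ge\frac{\sigma^2}{\alpha}e^{(2+\alpha)(T-1)}\ge\sigma^2(T-1)e^{2T-1}.
\]
No line search over $\alpha$ can therefore succeed unless $\sigma^2\le4e/(T-1)$.

Problem~\ref{prob:ct} is feasible with $\sigma=1$ for every $T$. Let $\varrho=2e^t-1$, $b=e^t/\varrho$, and $X=e^t\varrho$. Then $Q=\varrho^2$ satisfies $Q(0)=1$ and $Q(T)\le Q_f$, and
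\[
\begin{bmatrix}2X-\dot X&b\\b&\dot b\end{bmatrix}
=-e^t\begin{bmatrix}1&-1/\varrho\\-1/\varrho&1/\varrho^2\end{bmatrix}\preceq0.
\]
The ratio of the admissible disturbance levels is at least $\sqrt{(T-1)/(4e)}$.

\subsection{Comparison for one L-smooth channel}

Here $F=0$, and all scalars in \eqref{eq:old} may vary in time.

\subsubsection{A fixed planar funnel}

Let $n_x=2$, $A=-e_1e_1^\top$, $E_1=I$, and $q_1=\eta_1$. The unit disc $Q\equiv I$ is certified for $\beta_1=2$ by $b\equiv1$ and $R_1=W=2e_1e_1^\top$. For the same funnel, \eqref{eq:old} requires $s_1\ge1$. The $(2,2)$ entry of its leading block also requires $\alpha+\lambda_1s_1\beta_1^2\le0$, which fails for every $\beta_1>0$. Thus \eqref{eq:old} has no converse like Theorem~\ref{thm:main}(c) with any finite factor.

\subsubsection{The optimal funnel entry}

The gap persists when the funnel is optimized. Let $n_x=n$ be even, and take $t_f=2\pi$, $Q_f=I$, $E_1=I$, and $\beta_1=\beta=n/(2\pi)$. With $\Omega=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, let
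\begin{align*}
A&=\blkdiag(\Omega,2\Omega,\dots,\tfrac n2\Omega),\\
C_1&=\sqrt{2/n}\,[\,1\ \ 0\ \ 1\ \ 0\ \cdots\ 1\ \ 0\,].
\end{align*}
Pass to the coordinates $e^{-At}\eta$. This orthogonal change preserves \eqref{eq:old}, \eqref{eq:new}, and $E_1E_1^\top=I$, and it is the identity at $t=0$ and $t=2\pi$. In the new coordinates, $A=0$ and $q_1=c(t)^\top\eta$. By orthogonality of the trigonometric functions,
\[
\norm{c(t)}=1,\qquad\beta\int_0^{2\pi}cc^\top\mathrm{d}t=I.
\]

For Problem~\ref{prob:ct}, take $b\equiv1$, $X=Q$, and
\[
Q(t)=\Big(I+2\beta\int_t^{2\pi}cc^\top\Big)^{-1},\quad R_1=\dot Q=2\beta Qcc^\top Q.
\]
Since $Q\succeq I/3$, inequality \eqref{eq:schur} holds with $g=r/2$. This is a feasible point with $Q(0)=I/3$, and it needs only one cell.

Now let $Q$ be any funnel matrix satisfying \eqref{eq:old} and $Q(2\pi)\preceq I$. Then
\[
\dot Q\succeq\lambda_1s_1\beta^2I+\lambda_1^{-1}Qcc^\top Q,\qquad s_1\ge c^\top Qc.
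\]
In particular, $Q$ is nondecreasing, so both $s_1$ and $\norm{Qc}$ are at least $a(t)=c(t)^\top Q(0)c(t)$. Taking traces gives
\[
\tr\dot Q\ge2\beta\sqrt{ns_1}\,\norm{Qc}\ge2\beta\sqrt n\,a^{3/2}.
\]
The mean of $a$ over $[0,2\pi]$ is $\bar a=\tr Q(0)/n$. Integration and Jensen's inequality yield $n\ge2n^{3/2}\bar a^{3/2}$, that is,
\[
\tr Q(0)/n\le(4n)^{-1/3}.
\]
The largest entry trace in Problem~\ref{prob:ct} is therefore at least $(4n)^{1/3}/3$ times the largest one allowed by \eqref{eq:old} under any tuning. Halving $\beta$ in \eqref{eq:old} only changes the last bound to $n^{-1/3}$, so the gap is not explained by the factor $\frac12$ in \eqref{eq:smooth}.

\section{Conclusion}

Constrained synthesis of time-varying ellipsoidal funnels was posed as one convex problem that covers every tuning of the DLMI in \cite{kla}. An integrating factor removes the decay rate, and an exact description of quadratic growth removes the L-smooth multipliers. When the uncertainty is a single L-smooth channel, Lipschitz channel, or additive disturbance, the problem captures every invariant funnel in the sense of Definition~\ref{def:inv} that meets the constraints. Under the assumptions of Theorem~\ref{thm:discrete}, its value can be approached by finite programs whose solutions are valid between nodes.

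Several questions remain open. For several channels, the best factor in the converse lies between $\sqrt{n_c}$ and $n_c+1$. The pooled condition avoids this dependence, but we give no finite LMI description of it. No converse was proved for the general $\delta$QC block, and numerical performance on vehicle models has not been evaluated.

\end{document}
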